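# A short proof of the optimum window length formula for Savitzky-Golay filters with arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The window length of a Savitzky-Golay (SG) filter sets the balance between residual noise and signal distortion. Sadeghi and Behnia found a closed form for the length that minimizes the mean square error (MSE), using the theory of discrete Chebyshev polynomials. In this paper, we prove their formula from one telescoping sum and one partial fraction expansion. The variance constant is a residue of an explicit rational function, and the bias constant comes from a value of the same function. The proof uses no orthogonal polynomials, recurrences or continuum limit of the filter. It covers both the cost function of Sadeghi and Behnia and the exact MSE.

## I. Introduction

A common way to remove noise from a sampled signal is to replace each sample by the central value of a polynomial fitted to its neighbors. This is the SG filter [1]. A long window suppresses more noise and a short window follows the signal more closely, so the window length has to be chosen. In [2], it is selected from the data by means of Stein's unbiased risk estimate. In [3], Sadeghi and Behnia gave a closed form for every even filter order (see also [4]). Their theorem is the subject of this paper.

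The derivations known to us rest on orthogonal polynomials. In [3], the starting point is the expression of the filter through discrete Chebyshev polynomials, taken from Persson and Strang [5]. The orthogonality, norms, three-term recurrence and central values of these polynomials are quoted, and four lemmas then produce the bias and the variance. A shorter route can be assembled from the regression literature. The filter is replaced by its limiting kernel, and the general bandwidth formula is applied [6-7]. The kernel is then evaluated with Legendre polynomials [8], most quickly through the Christoffel-Darboux formula as in [9]. This route needs the passage to the limit, the Christoffel-Darboux formula, and the norms, leading coefficients, central values and central derivatives of the Legendre polynomials. The earlier history of these filters, including the work of Sheppard and Greville, is surveyed in [10].

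Here we write down the filter directly and verify it with a single summation identity. The same identity gives the bias, and the variance is read from the first term of the filter. Beyond the definition of least squares, only elementary algebra and calculus are assumed.

The tools are classical. Central factorials are treated in [11], and the solution of Cauchy systems by rational functions in [12]. The closest argument we know is the textbook construction of the discrete Chebyshev polynomials from one-sided factorials and partial fractions [13-14]. After that construction, the filter must still be assembled from the polynomials and evaluated at the center of the window. Our simplification is to center the factorials and apply the device to the filter itself, which removes these steps. The reproducing property in section II and the balancing of bias against variance are standard [6], [9]. We claim no priority for the resulting expression of the weights, which may have equivalents in the older smoothing literature.

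Section II fixes the model, and section III constructs the filter. The theorem is proved in section IV. Section V gives a numerical example, and section VI concludes.

## II. Signal model

We observe

$$x(l)=f(l)+w(l)$$

at integer times $l$, where the noise $w$ is iid with zero mean and variance $\sigma^2>0$. The aim is to estimate $f(1),\dots,f(L)$. As in [3], all windows are symmetric, so the signal is taken to be available as far beyond the two ends as the windows require.

The filter order $n$ is even and fixed, and the window length is $N=2M+1>n$. The symbol $\sum_i$ denotes a sum over $i=-M,\dots,M$. Empty products equal 1. Unless stated otherwise, constants in $O(\cdot)$ depend only on $n$.

**A review of SG filter**

The filter output is $y(t)=P(0)$, where $P$ is the polynomial of degree at most $n$ that minimizes $\sum_i (P(i)-x(t+i))^2$. Suppose that a polynomial $W$ of degree at most $n$ satisfies

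$$\sum_i W(i)Q(i)=Q(0) \tag{1}$$

for every polynomial $Q$ of degree at most $n$. The least squares residual $x(t+i)-P(i)$ is orthogonal to $W$. Taking $Q=P$ and $Q=W$ in (1) therefore gives

$$y(t)=\sum_i W(i)\,x(t+i),\qquad \sum_i W(i)^2=W(0). \tag{2}$$

So it is enough to exhibit one such $W$.

## III. SG filter with central factorials

Let $A_k(u)$ be the product of $k$ factors with unit spacing, centered at $u$:

$$A_k(u)=\Big(u-\frac{k-1}{2}\Big)\Big(u-\frac{k-3}{2}\Big)\cdots\Big(u+\frac{k-1}{2}\Big),\qquad A_0=1.$$

Put $B_0=1$ and $B_k(u)=uA_{k-1}(u)$ for $k\ge1$. Both $A_k$ and $B_k$ are monic of degree $k$ and have the parity of $k$. The next lemma is a discrete version of the formula for $\int_{-N/2}^{N/2}u^pu^q\,du$.

**Lemma 1:** For even $p,q\ge0$,

$$\sum_i A_p(i)B_q(i)=\frac{2A_{p+1}(N/2)\,A_q(N/2)}{p+q+1}. \tag{3}$$

**Proof**

By definition, $A_k(u\pm\frac12)=(u\pm\frac k2)A_{k-1}(u)$ for $k\ge1$. Hence the odd polynomial $G=A_{p+1}A_q$ satisfies

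$$G(u+\tfrac12)-G(u-\tfrac12)=(p+q+1)A_p(u)B_q(u).$$

This is immediate for $q=0$. For $q>0$ it follows from $(u+a)(u+b)-(u-a)(u-b)=2(a+b)u$. Summed over $u=-M,\dots,M$, the left side telescopes to $2G(N/2)$. ∎

In view of the denominator in (3), we take a rational function with poles at $s=-p-1$ and zeros at $s=2,4,\dots,n$, and expand it in partial fractions:

$$R(s)=c\,\frac{(2-s)(4-s)\cdots(n-s)}{(s+1)(s+3)\cdots(s+n+1)}=\sum_{p=0,2,\dots,n}\frac{a_p}{s+p+1},\qquad c=\frac{3\cdot5\cdots(n+1)}{2\cdot4\cdots n}. \tag{4}$$

The factor $c$ makes $R(0)=1$. The numbers $a_p$ do not depend on $N$.

**Lemma 2:** The polynomial

$$W(u)=\sum_{p=0,2,\dots,n}a_p\,\frac{A_p(u)}{2A_{p+1}(N/2)} \tag{5}$$

satisfies (1) for every $Q$ of degree at most $n+1$. In particular, its values are the SG weights.

**Proof**

The denominators are positive because $N>n$. For even $q$, equations (3) and (4) give

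$$\sum_i W(i)B_q(i)=A_q(N/2)\,R(q). \tag{6}$$

This equals 1 for $q=0$ and 0 for $q=2,4,\dots,n$. For odd $q$ the sum vanishes because $W$ is even. Thus (1) holds for the basis $B_0,\dots,B_{n+1}$. ∎

## IV. Optimum window length for arbitrary order

By (2), the MSE averaged over the record is

$$MSE(N)=\frac1L\sum_{t=1}^L b(t)^2+\sigma^2W(0),\qquad b(t)=\sum_i W(i)f(t+i)-f(t). \tag{7}$$

In [3, eq. (12)], the bias $b(t)$ is replaced by its leading Taylor term, which gives the cost function

$$cost(N)=v_n\mu^2+\sigma^2W(0), \tag{8}$$

where

$$v_n=\frac1L\sum_{t=1}^L\big(f^{(n+2)}(t)\big)^2,\qquad \mu=\sum_i W(i)\frac{i^{n+2}}{(n+2)!}.$$

We will minimize both (7) and (8). The two quantities needed, $W(0)$ and $\mu$, come from $R$ at $s=-1$ and at $s=n+2$.

**Lemma 3:** We have $\sum_i|W(i)|=O(1)$ and

$$W(0)=\frac{c^2}{N}+O(N^{-3}), \tag{9}$$

$$|\mu|=h\,(N^2-1^2)(N^2-3^2)\cdots(N^2-(n+1)^2),\qquad h=\frac{c\,(n+1)!}{2(n+2)\,(2n+3)!}. \tag{10}$$

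**Proof**

Each term of (5) is $O(1/N)$ for $|u|\le M$, which gives the first claim. At $u=0$, the term $p=0$ equals $a_0/N$ and the others are $O(N^{-3})$. Multiplying (4) by $s+1$ and setting $s=-1$ gives $a_0=c^2$. This proves (9).

The polynomial $u^{n+2}-B_{n+2}(u)$ has degree at most $n$ and vanishes at 0. So (1) and (6) give

$$(n+2)!\,\mu=A_{n+2}(N/2)\,R(n+2).$$

Here $A_{n+2}(N/2)=2^{-n-2}(N^2-1^2)(N^2-3^2)\cdots(N^2-(n+1)^2)$, and

$$|R(n+2)|=\frac{c\cdot2\cdot4\cdots n}{(n+3)(n+5)\cdots(2n+3)}=\frac{c\,(n+1)!}{1\cdot3\cdots(2n+3)}=\frac{c\,2^{n+1}((n+1)!)^2}{(2n+3)!}.$$

This proves (10). ∎

The theorem in [3] is stated as an approximation for $N\gg n$, and we express it as a limit. Part (a) below is the statement derived there. Part (b) also accounts for the Taylor remainder that is dropped in (8). For a search over lengths up to $N_{max}$, the relative size of this remainder is controlled by

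$$\varepsilon=\frac{1}{\sqrt{v_n}}\max\Big\{\big|f^{(n+2)}(t+u)-f^{(n+2)}(t)\big| : t=1,\dots,L,\ |u|\le N_{max}/2\Big\}.$$

**Theorem 1:** Let $f$ have $n+2$ continuous derivatives, let $v_n>0$, and put

$$N_{opt}=\sqrt[2n+5]{\frac{2(n+2)\big((2n+3)!\big)^2}{\big((n+1)!\big)^2}\,\frac{\sigma^2}{v_n}}. \tag{11}$$

Let $f$, $\sigma$ and $L$ vary in any way such that $N_{opt}\to\infty$.

(a) If $\hat N$ minimizes $cost(N)$ over all odd $N>n$, then $\hat N/N_{opt}\to1$.

(b) If $\hat N$ minimizes $MSE(N)$ over odd $N$ with $n<N\le N_{max}$, where $N_{max}\ge N_{opt}$ and $\varepsilon\to0$, then $\hat N/N_{opt}\to1$.

In both cases the minimum value is asymptotic to $\dfrac{2n+5}{2n+4}\,\dfrac{c^2\sigma^2}{N_{opt}}$.

**Proof**

Expand $f(t+i)$ to order $n+2$ by Taylor's theorem. Lemma 2 and the bound $\sum_i|W(i)|=O(1)$ give, for $N\le N_{max}$,

$$b(t)=\mu f^{(n+2)}(t)+O\big(\varepsilon\sqrt{v_n}\,N^{n+2}\big).$$

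By the triangle inequality, the root mean square of $b$ is $\sqrt{v_n}\,\big(|\mu|+O(\varepsilon N^{n+2})\big)$. Let $C$ denote the function being minimized, and read $\varepsilon$ as 0 in case (a). Once $\varepsilon\le1$, Lemma 3 gives in both cases

$$C(N)=\big(1+O(N^{-2}+\varepsilon)\big)J(N),\qquad J(N)=v_nh^2N^{2n+4}+\frac{c^2\sigma^2}{N}. \tag{12}$$

By the value of $h$ in (10), definition (11) says exactly that $(2n+4)v_nh^2N_{opt}^{2n+5}=c^2\sigma^2$. Therefore

$$J(zN_{opt})=\frac{c^2\sigma^2}{N_{opt}}\,\varphi(z),\qquad \varphi(z)=\frac{z^{2n+4}}{2n+4}+\frac1z. \tag{13}$$

The function $\varphi$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$.

Comparing $\hat N$ with the largest odd integer not exceeding $N_{opt}$, we get

$$C(\hat N)\le(1+o(1))\,\frac{c^2\sigma^2}{N_{opt}}\,\varphi(1). \tag{14}$$

Since $\sum_iW(i)=1$, the Cauchy-Schwarz inequality gives $C(N)\ge\sigma^2\sum_iW(i)^2\ge\sigma^2/N$. So (14) forces $\hat N\to\infty$, and the relative error in (12) tends to zero at $\hat N$. Now (13) and (14) give $\varphi(\hat N/N_{opt})\to\varphi(1)=\frac{2n+5}{2n+4}$. This yields both $\hat N/N_{opt}\to1$ and the minimum value. ∎

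**The condition in part (b)**

The condition $\varepsilon\to0$ requires no extra smoothness, and it holds whenever a fixed waveform is sampled more and more densely. Let $f(t)=F(t/L)$, where $F$ has $n+2$ continuous derivatives near $[0,1]$ and $F^{(n+2)}$ is not identically zero on $[0,1]$. Fix $\sigma$ and let $L\to\infty$. Then

$$L^{2n+4}v_n\to\int_0^1\big(F^{(n+2)}\big)^2>0,$$

so $N_{opt}$ grows like $L^{(2n+4)/(2n+5)}$. Uniform continuity of $F^{(n+2)}$ gives $\varepsilon\to0$ for every $N_{max}=o(L)$.

The search may even extend to $N_{max}=\delta L$, for a sufficiently small fixed $\delta>0$ depending on $F$ and $n$. In that case $\varepsilon$ is small, and (12) gives $J/2\le MSE\le2J$ for all large $N$ in the range. By (13), this implies $\hat N=O(N_{opt})=o(L)$, so the previous case applies.

For the exact MSE, some condition of this kind is necessary. Adding $\lambda(1-\cos2\pi t)$ to $f$ changes no sample, and hence no value of the MSE, but it can make $v_n$ arbitrarily large.

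## V. Numerical results

As an illustration, take $n=2$. Then $c=3/2$, $h=1/4480$ and

$$R(s)=\frac{9/4}{s+1}-\frac{15/4}{s+3},\qquad W(u)=\frac{9}{4N}-\frac{15(4u^2-1)}{4N(N^2-4)}.$$

For $N=5$ this gives the familiar weights $(-3,12,17,12,-3)/35$. From these weights $\mu=-3/35$, in agreement with the value $|\mu|=24\cdot16/4480$ in (10).

Formula (11) becomes $N_{opt}^9=5644800\,\sigma^2/v_2$. For $\sigma^2/v_2=10^6$, it predicts $N_{opt}\approx26.1$, and the predicted minimum is about $0.0969\,\sigma^2$. Table 1 lists the values of (8) at the neighboring odd lengths.

Table 1: The cost function near its minimum for $n=2$ and $\sigma^2/v_2=10^6$

| $N$ | 23 | 25 | 27 | 29 |
|---|---|---|---|---|
| $cost(N)/\sigma^2$ | 0.1019 | 0.0976 | 0.0972 | 0.1021 |

## VI. Conclusion

We gave an elementary proof of the optimum window length formula of Sadeghi and Behnia. In central factorials, the conditions defining the SG filter say that one rational function equals 1 at $0$ and vanishes at $2,4,\dots,n$. Its partial fractions give the weights, its residue at $-1$ gives the variance constant, and its value at $n+2$ gives the bias. Balancing the last two yields the formula for the cost function of [3], and also for the exact MSE when the Taylor remainder is negligible.
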